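# Risk Aversion Characterizes Dimension-Efficient Learning in Portfolio Bandits with Lipschitz Risk Measures and Heavy-Tail Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner chooses portfolios from a convex body in $\mathbb R^d$ and observes only the loss of the chosen portfolio. Losses have a bounded $p$-th moment, $p\in(1,2]$, and the objective is a law-invariant risk measure that is Lipschitz in the 1-Wasserstein distance. We show that, in the worst case over bodies and loss distributions, polynomially many rounds in $d$ suffice for vanishing average regret exactly when the measure is *risk averse*, meaning that no mean-preserving spread lowers it. One exploration procedure serves all risk-averse measures simultaneously. Its cost is polynomial in $d$ and exponential in the inverse accuracy, and some exponential dependence is unavoidable. For every other Lipschitz measure, once the moment bound exceeds a constant depending on the measure, regret on the Euclidean ball is linear at every horizon polynomial in $d$. For convex measures we obtain regret $\tilde O(d^7n^{1/p})$. All results concern the number of observations, with no restriction on computation.

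## 1 Introduction

With finitely many arms, the choice of risk measure has little effect on the standard regret guarantees. One estimates each arm's distribution in the 1-Wasserstein distance and evaluates any Lipschitz risk measure on the estimate [2, 3]. Lee et al. [1] carried this approach to heavy tails and to several risk measures at once. Portfolio selection motivates their work, but each of their actions is a single asset.

A portfolio is a point in a convex set of weights. Discretizing that set produces a number of arms exponential in the dimension $d$. For the mean, linearity removes this cost. This paper asks for which risk measures it can be removed.

Consider two ways of summarizing the upper tail of a loss. Conditional value-at-risk (CVaR) averages all quantiles above the 90% level. Range value-at-risk [4] averages those between 90% and 99%. Both are Lipschitz, so the finite-arm theory treats them alike. We show that CVaR has regret $\tilde O(d^7n^{1/p})$ over $n$ rounds. Range value-at-risk can force regret of order $n/(\log n)^{p+1}$ until $n$ is exponential in $d$.

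The dividing line for the whole Lipschitz class is risk aversion in the sense of Rothschild and Stiglitz [5]. This condition is weaker than convexity. Under a bounded $p$-th moment assumption, we prove the following.

- **A lower bound for every Lipschitz measure that is not risk averse.** On the Euclidean ball, with a large enough moment bound, accuracy of order $k^{-(p+1)}$ requires more than $\frac12(d/k)^k$ observations, for all large $k$ and all $d\ge16$ (Theorem 6.1).
- **One algorithm for all risk-averse Lipschitz measures.** Without knowing the measure, it uses $e^{\tilde O(1/\varepsilon)}\,\mathrm{poly}(d)$ rounds and approximates the Pareto front of all these measures to accuracy $\varepsilon$ (Theorem 6.4). The cost cannot be made polynomial in both $d$ and $1/\varepsilon$ (Proposition 6.5).
- **Regret $\tilde O(d^7n^{1/p})$ for every convex Lipschitz measure** (Theorem 6.3).
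- **The resulting characterization** (Theorem 6.6). For Lipschitz distortion, shortfall and certainty equivalent measures, it becomes a test on the shape of one function (Corollary 6.7).

## 2 Related Work

Finite-arm bandits with general risk measures have been studied under light tails [2, 3, 6] and heavy tails [1, 7], the latter building on [8]. For continuous actions, Saux and Maillard [9] assume that an elicitable risk is linear in the action. Dey et al. [10] treat prospect-theory objectives when the noise law is known or lies in a class of bounded complexity. Here the entire loss distribution varies with the action in an unknown way.

The closest model is that of Cardoso and Xu [11]. They allow losses that are convex in the action, but require them to be bounded. They obtain regret $\tilde O(d^{16}\sqrt n)$ for CVaR and also treat finite mixtures of CVaRs. We know of no earlier result that identifies which risk measures admit polynomial dependence on $d$.

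| References | Actions | Risk measures | Tails | Dependence on $d$ |
|---|---|---|---|---|
| [2, 3, 6] | Finite | Lipschitz or continuous | Mainly light | Not applicable |
| [1, 7] | Finite | Lipschitz | Heavy | Not applicable |
| [9, 10] | Structured | Elicitable, prospect theory | Light | Polynomial in linear models |
| [11] | Convex set | CVaR and mixtures | Bounded | Polynomial upper bound |
| This paper | Convex body | All Lipschitz | Heavy | Characterized |

Table 1: Bandit models with risk objectives.

Several of our tools have earlier sources. Hiding a direction in a Gaussian by matching moments is due to Diakonikolas, Kane and Stewart [12]. Hidden directions also underlie lower bounds for ridge bandits with a given link function [13]. The new step here is to build such an instance from an arbitrary violation of risk aversion, using only Lipschitz continuity of the measure.

Mao and Wang [14] represent risk-averse monetary measures as infima of convex ones. Lemma 5.1 is a Lipschitz version of this, based on a weak transport cost [15]. Our convex search combines ideas from [16, 17, 18]. Convex bandit optimization has much smaller dimension exponents than ours [19, 20]. We use a self-contained routine that controls regret with biased, heavy-tailed estimates.

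## 3 Preliminaries

### 3.1 Portfolio Bandits with Heavy-Tailed Losses

The action set $\mathcal A\subset\mathbb R^d$ is a known convex body, that is, a compact convex set with nonempty interior. An instance is the law of a random vector $(X_0,X)\in\mathbb R\times\mathbb R^d$. Action $w$ has loss
$$L_w=X_0+\langle w,X\rangle ,$$
with distribution function $F_w$. The intercept appears when a budget constraint is used to eliminate one of $d+1$ weights. In round $i$ the learner chooses $w_i$ and observes a fresh draw from $F_{w_i}$.

**Assumption 3.1 (Bounded $p$-th Moment).** For known $p\in(1,2]$ and $\nu>0$, we have $\mathbb E|L_w|^p\le\nu$ for all $w\in\mathcal A$.

We write $\sigma=\nu^{1/p}$ and $p'=p/(p-1)$. Throughout, $N$ is a standard normal variable with density $\varphi$. The notation $\tilde O$ hides constants and powers of logarithms, both depending only on $p$.

### 3.2 Lipschitz Risk Measures

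A risk measure $\rho$ assigns a real number to each law on $\mathbb R$ with finite mean. We write $\rho(Y)$ for its value at the law of $Y$.

**Definition 3.2.** The measure $\rho$ is *$\kappa$-Lipschitz* if $|\rho(F)-\rho(G)|\le\kappa W_1(F,G)$, where $W_1(F,G)=\int|F(y)-G(y)|\,dy$.

The *gap* of $w$ is $\rho(F_w)-\min_{u\in\mathcal A}\rho(F_u)$. Gaps are at most $2\kappa\sigma$. The regret $\mathcal R_n^\rho$ is the expected sum of the gaps of $w_1,\dots,w_n$. The minimax regret is
$$\mathcal R^\rho_*(n,d,\nu)=\sup_{\mathcal A}\ \inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathcal R_n^\rho ,$$
where the instances satisfy Assumption 3.1.

### 3.3 Risk Aversion

Write $F\le_{\rm cx}G$ if $\int u\,dF\le\int u\,dG$ for every convex $u$. By Strassen's theorem [21], this holds exactly when there are $U\sim F$ and $V\sim G$ with $\mathbb E[V\mid U]=U$.

**Definition 3.3.** The measure $\rho$ is *risk averse* if $F\le_{\rm cx}G$ implies $\rho(F)\le\rho(G)$. It is *convex* if $Y\mapsto\rho(Y)$ is convex on the integrable random variables of any probability space.

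Monotonicity and cash invariance are not assumed. A minimum of two risk-averse measures is risk averse, but it is generally not convex.

## 4 Convex Search with the Median of Empirical Quantiles

### 4.1 Median of Empirical Quantiles

The estimator of [1], called MoEQ, splits the sample into an odd number of equal blocks. It takes the pointwise median of their empirical quantile functions, or equivalently of their empirical distribution functions. We use the following form of its guarantee, proved in Appendix A.

**Lemma 4.1.** *Let $Y\sim F$ with $\mathbb E|Y|^p\le1$. For $\gamma\in(0,2]$ and $\delta\in(0,1/2)$, MoEQ with at most $C_p(\gamma^{-1}\log(4/\gamma))^{p'}\log(1/\delta)$ samples returns $\hat F$ such that $W_1(\hat F,F)\le\gamma$ with probability at least $1-\delta$.*

### 4.2 A Search That Avoids Precise Evaluations at Bad Points

Let $f$ be continuous and convex on $\mathcal A$, with $\max f-\min f\le2$. In this subsection the gap of $w$ is $f(w)-\min f$. An evaluation of precision $\gamma$ is *correct* if its error is at most $\gamma$. Given an integer $J\ge1$, put
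$$\gamma_j=2^{1-j},\qquad \Sigma_j=\Big\{x:\|x\|_1\le\tfrac1{10}\big(1-\tfrac j{2J}\big)\Big\},\qquad 0\le j\le J .$$

**Algorithm 1.** Start with $K=\mathcal A$ and run at most $3dJ$ epochs of the following form.

1. Choose affine coordinates in which the uniform law on $K$ has mean $0$ and identity covariance. Record the center $0$.
2. For levels $j=0,\dots,J-1$, evaluate $f$ with precision $\gamma_j/16$ at $0$ and at the vertices of $\Sigma_{j+1}$. If the estimate at some vertex $y$ exceeds the estimate at $0$ by more than $3\gamma_j/8$, go to step 3. If this never happens, return the center.
3. Compute an estimate $\hat g$ of the average gradient on a small cube around $y$, as specified in Appendix B. Replace $K$ by $K\cap\{x:\langle\hat g,x-y\rangle\le0\}$ and end the epoch.

If every epoch ends with a cut, select among the recorded centers as follows. For $j=0,\dots,J$, evaluate the survivors with precision $\gamma_j$ and discard those whose estimate exceeds the smallest by more than $2\gamma_j$. Return any final survivor.

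**Lemma 4.2.** *For $\delta\in(0,1/2)$, Algorithm 1 makes at most $Cd^6J^3\log(dJ/\delta)$ evaluations. Those at level $j$ have precision between $\gamma_j/(CJd^{5/2})$ and $\gamma_j$. Except with probability $\delta$, either some evaluation is incorrect or both of the following hold:*

1. *Every point evaluated at level $j$ has gap at most $41d^{3/2}\gamma_j$.*
2. *The returned point has gap at most $41d^{3/2}\gamma_J$.*

The proof is in Appendix B.

## 5 Risk Measure Agnostic Portfolio Search

Risk-averse objectives need not be convex. We therefore search separately for a portfolio that beats each of finitely many target distributions. For a law $G$, define
$$\rho_G(F)=\inf\{W_1(F,H):H\le_{\rm cx}G\}.$$

**Lemma 5.1.** *The measure $\rho_G$ is convex and 1-Lipschitz. Every $\kappa$-Lipschitz risk-averse $\rho$ satisfies $\rho(F)\le\rho(G)+\kappa\rho_G(F)$.*

*Proof.* The distance to a set is 1-Lipschitz. Given $Y_0,Y_1$ and laws $H_0,H_1\le_{\rm cx}G$, extend the probability space to carry $V_i\sim H_i$ with $\mathbb E|Y_i-V_i|=W_1(\mathrm{law}(Y_i),H_i)$. By Jensen's inequality, every convex combination of $V_0$ and $V_1$ is below $G$ in convex order. The triangle inequality then gives convexity. Finally, if $H\le_{\rm cx}G$, then
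$$\rho(F)\le\rho(H)+\kappa W_1(F,H)\le\rho(G)+\kappa W_1(F,H).\qquad\square$$

**Algorithm 2.** Divide the losses by $\sigma$. Fix a finite $(\varepsilon/3)$-net $\mathcal G$, in $W_1$, for the laws with $p$-th moment at most one. For each $G\in\mathcal G$, run Algorithm 1 on $w\mapsto\rho_G(F_w)$ to accuracy $\varepsilon/3$, using MoEQ for the evaluations. Return the list $\mathcal L$ of resulting points $w_G$, each with a MoEQ estimate $\hat F_{w_G}$ of precision $\varepsilon$.

The size of $\mathcal G$ does not depend on $d$, and the algorithm never uses $\rho$.

## 6 Regret Analysis

### 6.1 Lower Bounds for Measures That Are Not Risk Averse

**Theorem 6.1.** *Let $\rho$ be Lipschitz and not risk averse. There are $c,\nu_0,k_0>0$, depending only on $\rho$ and $p$, with the following property. Let $\mathcal A$ be the Euclidean unit ball in dimension $d\ge16$, let $\nu\ge\nu_0$, let $k\ge k_0$ be an integer, and let $n\le\frac12(d/k)^k$. For every policy:*

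1. *On some instance, $\mathcal R_n^\rho\ge c\,n\,k^{-(p+1)}$.*
2. *On some instance, the action recommended after $n$ rounds has gap at least $c\,k^{-(p+1)}$ with probability at least $1/2$.*

*In particular, for all large $d$ and $2\le n\le e^{d/4}$, we have $\mathcal R^\rho_*(n,d,\nu)\ge c'n/(\log n)^{p+1}$, where $c'>0$ depends only on $\rho$ and $p$.*

*Proof Sketch.* The full proof is in Appendix C. Skorokhod embedding shows that adding Gaussian noise on a suitable event lowers $\rho$ at some law. We build a rotation-invariant instance in which slightly more noise than any action provides would lower the risk further. We then imitate that extra noise in one hidden direction, without changing the first $k$ moments. The moments are corrected on an event of probability about $k^{-p}$ with losses of size about $k$, which Assumption 3.1 permits. $\square$

**Remark 6.2 (Comparison with Full Information).** The obstruction comes from bandit feedback. Suppose that $(X_0,X)$ is observed. In the norm with unit ball $\mathcal A-\mathcal A$, the map $w\mapsto F_w$ is $2\sigma$-Lipschitz, and $\mathcal A$ has an $\varepsilon$-net of size $(3/\varepsilon)^d$. Lemma 4.1 and a union bound then optimize every Lipschitz measure to accuracy $O(\kappa\sigma\varepsilon)$ from $\tilde O(d\varepsilon^{-p'})$ samples.

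### 6.2 Upper Bounds for Convex and Risk-Averse Measures

**Theorem 6.3.** *Under Assumption 3.1, for every convex body and every convex $\kappa$-Lipschitz $\rho$, there is a policy with*
$$\mathcal R_n^\rho=\tilde O\big(\kappa\sigma\,d^{\,10-6/p}\,n^{1/p}\big)\le\tilde O\big(\kappa\sigma\,d^7n^{1/p}\big).$$

The power of $n$ is the usual one for heavy-tailed means [8]. It cannot be improved for the class, as shown in Appendix D.1.

**Theorem 6.4.** *Under Assumption 3.1, let $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$. On any convex body, Algorithm 2 uses at most*
$$\exp\!\big(C_p\,\varepsilon^{-1}\log^2(2/\varepsilon)\big)\;d^{\,7+4p'}\log^2(1/\delta)$$
*rounds. With probability at least $1-\delta$, all its estimates have $W_1$ error at most $\sigma\varepsilon$, and for every $w\in\mathcal A$ there is $\hat w\in\mathcal L$ such that*
$$\rho(F_{\hat w})\le\rho(F_w)+\kappa\sigma\varepsilon\quad\text{for all }\kappa\text{ and all }\kappa\text{-Lipschitz risk-averse }\rho. \tag{1}$$
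*On this event, for each such $\rho$, a minimizer of $\rho(\hat F_w)$ over $\mathcal L$ has gap at most $3\kappa\sigma\varepsilon$.*

Both proofs are in Appendix D. The point $\hat w$ in (1) does not depend on $\rho$. Thus $\mathcal L$ approximates the Pareto front of any family of risk-averse Lipschitz measures, at a cost independent of the size of the family.

**Proposition 6.5.** *For all large $d$ there is a nondecreasing, risk-averse, 1-Lipschitz measure $\rho_d$ with the following property. On the unit ball with $\nu=1$, every policy using at most $\frac12\,3^{\lfloor d/3\rfloor}$ rounds has an instance on which its recommendation has gap at least $c\,d^{-13/2}$ with probability at least $1/2$. Here $c>0$ is universal.*

The proof is in Appendix E. Hence no bound polynomial in both $d$ and $1/\varepsilon$ can replace the one in Theorem 6.4.

### 6.3 The Characterization

**Theorem 6.6.** *Let $\rho$ be Lipschitz and put $a=8+4p'$.*

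1. *If $\rho$ is risk averse, then for every $\nu$,*
$$\lim_{d\to\infty}\ \sup_{n\ge d^a}\frac{\mathcal R^\rho_*(n,d,\nu)}n=0 .$$
2. *Otherwise, for every $\nu\ge\nu_0(\rho,p)$ and every $b>0$,*
$$\liminf_{d\to\infty}\frac{\mathcal R^\rho_*(\lceil d^b\rceil,d,\nu)}{\lceil d^b\rceil}>0 .$$

*Proof.* For the first part, fix $\varepsilon=\delta<1/2$, run Algorithm 2, and commit to its recommendation. Exploration takes at most $C(\varepsilon,p)d^{a-1}$ rounds. The average regret is therefore at most $\kappa\sigma(2C(\varepsilon,p)/d+5\varepsilon)$. Let $d\to\infty$ and then $\varepsilon\to0$. For the second part, apply Theorem 6.1 with a fixed integer $k>\max(b,k_0)$. $\square$

We now specialize to the families considered in [1], without their shape restrictions. Let $g$ be nondecreasing and Lipschitz on $[0,1]$, with $g(0)=0$ and $g(1)=1$. Let $u:\mathbb R\to\mathbb R$ have slopes between two positive constants, and let $\eta\in\mathbb R$. The following measures are Lipschitz:

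- The *distortion* measure $\int_0^1F^{-1}(t)\,g'(1-t)\,dt$. This includes spectral measures with bounded spectrum and range value-at-risk.
- The *certainty equivalent* $u^{-1}(\mathbb Eu(Y))$.
- The *shortfall* measure $\inf\{m:\mathbb Eu(Y-m)\le\eta\}$.

**Corollary 6.7.** *If $g$ is concave, or respectively $u$ is convex, these measures have regret $\tilde O(\sigma d^7n^{1/p})$, with a constant depending on $g$ or $u$. In every other case Theorem 6.1 applies. Then, for $\nu\ge\nu_0$, no regret bound of the form $\mathrm{poly}(d)\,n^{1-c}$ with $c>0$ holds.*

The proof is in Appendix F.

**Remark 6.8 (Limitations).** The characterization is a worst-case statement over convex bodies, and the lower bound uses the ball. Particular bodies can be easier. On a simplex, for example, a concave objective is minimized at a vertex. Theorem 6.1 gives arbitrarily large powers of $d$ as the accuracy decreases, but no superpolynomial bound at one fixed accuracy. The dimension exponents in the upper bounds are not optimized. Value-at-risk is not Lipschitz and is not covered.

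## 7 Conclusion

For finitely many arms, Lipschitz continuity is enough for a method that is agnostic to the risk measure. For portfolios in high dimension, such a method with cost polynomial in $d$ exists for the risk-averse Lipschitz measures, and no further Lipschitz measure can be added. Two questions remain open: which risk-averse measures have cost polynomial in both $d$ and $1/\varepsilon$, and how the answer changes on the full simplex.

## A Proof of Lemma 4.1

Let $F_j$ be the empirical distribution function of block $j$, which has $m$ samples. Put $\pi(y)=\min\{F(y),1-F(y)\}$, so that $\pi(y)\le\min\{1,|y|^{-p}\}$. Then
$$\mathbb E|F_j(y)-F(y)|\le\min\{\sqrt{\pi(y)/m},\,2\pi(y)\}.$$
Integrating the first bound on $|y|\le m^{1/p}$ and the second elsewhere gives $\mathbb EW_1(F_j,F)\le C_pm^{-1/p'}\log(em)$.

Call a block *good* if $W_1(F_j,F)\le\gamma/4$. For $m$ of order $(\gamma^{-1}\log(4/\gamma))^{p'}$, Markov's inequality shows that each block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3k/4$ of the $k$ blocks are good with probability at least $1-e^{-k/32}$.

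At each $y$, at least $k/2$ blocks have error at least as large as that of the median. At least $k/4$ of these are good. Hence
$$|\hat F(y)-F(y)|\le\frac4k\sum_{j\text{ good}}|F_j(y)-F(y)|.$$
Integrate, and take $k$ to be the smallest odd integer exceeding $32\log(1/\delta)$. $\square$

## B Proof of Lemma 4.2

We use two facts about a convex body $K$ whose uniform law has mean zero and identity covariance. First, $B(0,1)\subset K\subset B(0,d+1)$ [22]. Second, a halfspace containing a point $y$ contains at least a fraction $1/e-\|y\|$ of the volume of $K$ [18]. Assume that all evaluations are correct. We will see that cuts never remove a minimizer $w_*$.

**The invariant.** On reaching level $j$, we claim that
$$|f(x)-f(0)|\le\gamma_j\quad\text{on }\Sigma_j. \tag{2}$$
This holds for $j=0$. If level $j$ does not trigger a cut, then $f-f(0)\le\gamma_j/2$ at the vertices of $\Sigma_{j+1}$, and hence on all of $\Sigma_{j+1}$. The lower bound follows from $f(x)+f(-x)\ge2f(0)$.

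Put $c=1/(20\sqrt d(d+1))$. Then $-cw_*\in\Sigma_j$, and convexity gives
$$(1+c)f(0)\le cf(w_*)+f(-cw_*).$$
Thus $f(0)-f(w_*)\le\gamma_j/c\le40d^{3/2}\gamma_j$. Every point of $\Sigma_j$ therefore has gap at most $41d^{3/2}\gamma_j$.

**The cut.** Suppose that vertex $y$ triggers a cut at level $j$. Then $f(y)-f(0)>\gamma_j/4$. Put $b=1/(20J\sqrt d)$, so that $B(y,b)\subset\Sigma_j$. By (2) and convexity, $f$ is $\Lambda$-Lipschitz on $B(y,b/2)$, where $\Lambda=4\gamma_j/b$.

Let $U$ be uniform on $y+[-\eta,\eta]^d$, where $\eta=b/(64\sqrt d)$, and let $\bar g=\mathbb E\nabla f(U)$. Averaging the subgradient inequality and using $\mathbb Ef(U)\ge f(y)$ gives, for $x\in K$,
$$f(x)\ge f(y)+\langle\bar g,x-y\rangle-\Lambda\eta\sqrt d=f(y)+\langle\bar g,x-y\rangle-\gamma_j/16. \tag{3}$$

Let $U^{i,\pm}$ be $U$ with coordinate $i$ replaced by $y_i\pm\eta$. The quotient $(f(U^{i,+})-f(U^{i,-}))/(2\eta)$ has mean $\bar g_i$ and is bounded by $\Lambda$. Put $\tau=\gamma_j/(48d^{3/2})$. Define $\hat g_i$ as the average of
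$$m=\big\lceil8(\Lambda/\tau)^2\log(6d^2J/\delta)\big\rceil=O\big(J^2d^4\log(dJ/\delta)\big)$$
independent such quotients, with function values evaluated to precision $\eta\tau/2$. This precision equals $\gamma_j/(CJd^{5/2})$, and all evaluated points lie in $\Sigma_j$.

Evaluation errors contribute at most $\tau/2$ to $|\hat g_i-\bar g_i|$. By Hoeffding's inequality and a union bound, sampling errors contribute at most $\tau/2$ for all coordinates and epochs, except with probability $\delta$. Since $\|x-y\|\le3d$, we obtain $|\langle\hat g-\bar g,x-y\rangle|\le\gamma_j/16$.

By (3), every $x\in K$ with $f(x)\le f(0)$ now satisfies $\langle\hat g,x-y\rangle<-\gamma_j/8$. In particular $\hat g\ne0$, and the cut keeps all such points, including $w_*$. Because $\|y\|\le1/10$, it removes at least a quarter of the volume.

**Termination.** If an epoch passes all levels, (2) with $j=J$ proves the claim. Otherwise, after $3dJ$ cuts the remaining volume is less than $2^{-dJ}\operatorname{vol}(\mathcal A)$. Some point of $w_*+2^{-J}(\mathcal A-w_*)$ has then been removed. That point has gap at most $\gamma_J$, and the center of the epoch that removed it has a smaller gap.

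The final selection never discards the best center. Its survivors at level $j$ have gap at most $4\gamma_j+\gamma_J$. Hence points evaluated at level $j$ have gap at most $9\gamma_j$, and the output has gap at most $5\gamma_J$.

Each epoch uses at most $J(2d+1)+2dm$ evaluations, and the selection uses at most $3dJ(J+1)$. This gives the stated total, whether or not the evaluations are correct. $\square$

## C Proof of Theorem 6.1

### C.1 A Hidden Direction

Let $\mathcal A$ be the unit ball, and fix $\theta\in(0,1]$ and $\beta>0$. Let $\zeta:\mathbb R\to[-\frac12,\frac12]$ satisfy $\mathbb E[\zeta(N)P(N)]=0$ for every polynomial $P$ of degree at most $k$.

Define instances $\mathbb P_0$ and $\mathbb P_v$, for unit vectors $v$, as follows. With probability $1-\theta$, the vector $(X_0,X)$ has a fixed law that does not depend on $v$. With probability $\theta$, it equals $(0,\beta B)$. Under $\mathbb P_0$, the vector $B$ is standard Gaussian. Under $\mathbb P_v$, it has density $b\mapsto1+\zeta(\langle v,b\rangle)$ relative to the standard Gaussian.

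Write $F^0_w$ and $F^v_w$ for the loss laws. Call $w$ *blind* if $|\langle w,v\rangle|\le\|w\|/2$.

**Lemma C.1.** *If $w$ is blind, then $W_1(F^v_w,F^0_w)\le\theta\beta2^{-k}$. Suppose that $d\ge16$, that $n\le\frac12(d/k)^k$, and that $v$ is uniform on the sphere. Under $\mathbb P_v$, each of the first $n$ actions of any policy, and its final recommendation, is blind with probability at least $1/2$.*

*Proof.* The laws agree at $w=0$. For $w\ne0$, put $\alpha=\langle w,v\rangle/\|w\|$. Under $\mathbb P_v$, the variable $\langle w,B\rangle/\|w\|$ has density $\varphi\,(1+\zeta_\alpha)$, where
$$\zeta_\alpha(x)=\mathbb E\,\zeta\big(\alpha x+\sqrt{1-\alpha^2}\,N\big).$$
This operation multiplies the Hermite coefficient of degree $j$ by $\alpha^j$. Therefore $|\zeta_\alpha|\le1/2$ and $\mathbb E\zeta_\alpha(N)^2\le\alpha^{2k}/4$. By Kantorovich duality,
$$W_1(F_w^v,F_w^0)\le\theta\beta\,\mathbb E|N\zeta_\alpha(N)|\le\theta\beta|\alpha|^k .$$

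Convexity of relative entropy and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ give $\mathrm{KL}(F^0_w\|F^v_w)\le\alpha^{2k}/4$. For uniform $v$,
$$\mathbb E\alpha^{2k}\le\frac{1\cdot3\cdots(2k-1)}{d^k}\le(k/d)^k .$$
Under $\mathbb P_0$ the actions are independent of $v$. By the chain rule, the relative entropy between the two interaction histories, averaged over $v$, is at most $\frac n4(k/d)^k\le\frac18$. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $1/4$. Under $\mathbb P_0$, an action fails to be blind with probability at most $4/d\le1/4$. Adding the two bounds completes the proof. $\square$

### C.2 Gaussian Noise Lowers the Risk Somewhere

**Lemma C.2.** *Let $\rho$ be Lipschitz and not risk averse. There are $s>0$ and a pair $(Z,S)$, independent of $N$, such that $S\in\{0,s\}$, $\mathbb EZ^2<\infty$, and*
$$2\Delta:=\min_{0\le t\le1}\rho(Z+tSN)-\rho(Z+2SN)>0 .$$

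*Proof.* Choose integrable $U,V$ with $\mathbb E[V\mid U]=U$ and $\rho(V)<\rho(U)$. Truncate $V$ at a high level, and replace $U$ by the conditional expectation of the truncated variable. Both changes are small in $L^1$, so we may assume that $U$ and $V$ are bounded.

Apply Skorokhod embedding [23] conditionally on $U$. It gives a Brownian motion $\xi$ started at $U$ and an integrable stopping time $\tau$, in a possibly enlarged filtration, such that $\xi_\tau$ has the law of $V$. For $\eta>0$ and an integer $m$, put $\tau'=\min\{\eta\lceil\tau/\eta\rceil,m\eta\}$. Then
$$\mathbb E(\xi_{\tau'}-\xi_\tau)^2=\mathbb E|\tau'-\tau|\to0\qquad\text{as }\eta\to0,\ m\eta\to\infty .$$
Fix $\eta$ and $m$ with $\rho(\xi_{\tau'})<\rho(U)$. The variables $Z_j=\xi_{\tau'\wedge j\eta}$ satisfy $Z_0=U$, $Z_m=\xi_{\tau'}$, and
$$Z_{j+1}=Z_j+I_j\,(\xi_{(j+1)\eta}-\xi_{j\eta}),\qquad I_j=\mathbf 1\{\tau'>j\eta\}.$$
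The Brownian increment is independent of $(Z_j,I_j)$. For some $j$ we have $\rho(Z_{j+1})<\rho(Z_j)$.

Let $t_*$ be the smallest minimizer of $t\mapsto\rho(Z_j+tI_jN)$ on $[0,\sqrt\eta]$. Then $t_*>0$. Take $Z=Z_j$, $s=t_*/2$ and $S=sI_j$. $\square$

### C.3 The Hard Instances

Constants below depend only on $\rho$ and $p$. Let $D_t$ be the distribution function of $Z+tSN$. Set
$$R=C_1k,\qquad\theta=R^{-p},\qquad\delta=1/\lceil C_2R^{p+1}\rceil ,$$
where $C_1$ and then $C_2$ will be chosen sufficiently large.

**Step 1: a small increase of the noise that lowers the risk.** Define
$$D_t^R=(1-\theta)D_t+\theta\,\mathcal N(0,t^2R^2),\qquad m(t)=\min_{0\le r\le t}\rho(D^R_r).$$
For $t\le2$ we have $W_1(D_t^R,D_t)\le CR^{1-p}$. Hence $m(1)-m(2)\ge\Delta$ when $C_1$ is large. Divide $[1,2]$ into intervals of length $\delta$. On one of them $m$ decreases by at least $\Delta\delta$. Thus there are $1\le t<t'\le2$ with $t'-t\le\delta$ and
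$$\rho(D_{t'}^R)\le m(t)-\Delta\delta. \tag{4}$$

**Step 2: a compactly supported approximation of that increase.** Let $\varphi_r$ be the density of $rN$, and put $g_r(y)=\mathbb E[\mathbf 1\{S=s\}\varphi_{sr}(y-Z)]$. The heat equation gives $\partial_rD_r=s^2r\,g_r'$. Therefore
$$D_{t'}-D_t=\delta\,\Gamma',\qquad\Gamma=\frac1\delta\int_t^{t'}s^2r\,g_r\,dr .$$
For $r\in[1,2]$, the function $g_r$ and its first two derivatives are bounded by $C$, and $\int(1+|y|)(|g_r|+|g_r'|)\,dy\le C$. The same bounds hold for $\Gamma$, uniformly in $t,t',\delta$.

Fix a smooth cutoff $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $A\ge1$, put $H(y)=(1-\theta)\Gamma(y)\chi(y/A)$. Then $\|H'-(1-\theta)\Gamma'\|_1\le C/A$. Choose the constant $A$ so that this is at most $\Delta/(8\kappa)$. The norms $\|H\|_1$, $\|H'\|_\infty$ and $\|H''\|_\infty$ are bounded by a constant.

The Gaussian components of $D^R_{t'}$ and $D^R_t$ contribute at most $\theta R\delta=R^{1-p}\delta$ to the $L^1$ norm of their difference. For large $C_1$ we conclude that
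$$\|D^R_{t'}-D^R_t-\delta H'\|_1\le\frac{\Delta\delta}{4\kappa}. \tag{5}$$

**Step 3: cancelling $k$ moments.** Bernstein's inequality [24] states that
$$|Q'(0)|\le\frac kR\max_{[-R,R]}|Q|$$
for polynomials $Q$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[-R,R]$, of total variation at most $k/R=1/C_1$, such that $\int Q\,d\lambda=Q'(0)$ for all these polynomials. Define
$$\psi=H''+H'*\lambda .$$
For a polynomial $P$ of degree at most $k$, integration by parts gives
$$\int\psi P=\int H(y)\Big(P''(y)-\int P'(y+x)\,\lambda(dx)\Big)dy=0 .$$

The primitive of $\psi$ is $\Psi=H'+H*\lambda$. Take $C_1$ large enough that $\|H*\lambda\|_1\le\Delta/(8\kappa)$ and $R\ge2A$. Then $\psi$ is bounded by a constant and supported in $[-2R,2R]$. By (5),
$$\|D^R_t+\delta\Psi-D^R_{t'}\|_1\le\frac{3\Delta\delta}{8\kappa}. \tag{6}$$

**Step 4: planting the perturbation.** Use Appendix C.1 with $\beta=tR$ and
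$$\zeta(x)=\frac{\delta\beta\,\psi(\beta x)}{\theta\,\varphi(x)} .$$
This function vanishes outside $[-2,2]$ and is bounded by $C\delta R^{p+1}$. For large $C_2$ the bound is at most $1/2$. Step 3 gives the required orthogonality.

On the component of probability $1-\theta$, let $(X_0,X)=(Z,tSB')$, where $B'$ is an independent standard Gaussian vector. Every resulting instance satisfies
$$\mathbb E|L_w|^p\le\mathbb E(|Z|+2s|N|)^p+\tfrac32\,\theta(2R)^p\le\mathbb E(|Z|+2s|N|)^p+6=:\nu_0 .$$

Under $\mathbb P_0$ we have $F_w^0=D^R_{t\|w\|}$, so every action has risk at least $m(t)$. Under $\mathbb P_v$, action $v$ has distribution function $D^R_t+\delta\Psi$. By (4) and (6),
$$\rho(F_v^v)\le m(t)-\tfrac58\Delta\delta .$$
By Lemma C.1, every blind action satisfies
$$\rho(F_w^v)\ge m(t)-2\kappa R^{1-p}2^{-k}\ge m(t)-\tfrac18\Delta\delta .$$
The last inequality holds for $k\ge k_0$, because it only requires $R^22^{-k}=C_1^2k^22^{-k}$ to be smaller than a constant.

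Every blind action thus has gap at least $\Delta\delta/2\ge c\,k^{-(p+1)}$. Lemma C.1 gives both claims on average over $v$, after halving $c$, and hence for some $v$.

For the final assertion, take $k=\max\{\lceil k_0\rceil,\lceil\log(2n)\rceil\}$. If $d$ is large and $n\le e^{d/4}$, then $d/k\ge e$, so $\frac12(d/k)^k\ge n$. $\square$

## D Proofs of the Upper Bounds

By rescaling the losses and the risk measure, assume that $\sigma=\kappa=1$.

### D.1 Proof of Theorem 6.3

The function $f(w)=\rho(F_w)$ is continuous and convex, with oscillation at most $2$. Put $\gamma=d^{5/2+6/p'}n^{-1/p'}$. If $\gamma\ge1$, the trivial bound $2n$ suffices. Otherwise choose $J=O(\log n)$ with $\gamma/2<\gamma_J\le\gamma$.

Run Algorithm 1 with $\delta=1/n$, and then play its output until the horizon. Evaluate $f$ by applying $\rho$ to a MoEQ estimate from fresh samples. Choose the confidence levels so that all evaluations are correct with probability at least $1-1/n$. Failures contribute at most $4$ to the regret.

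By Lemmas 4.1 and 4.2, an evaluation at level $j$ takes $\tilde O((d^{5/2}/\gamma_j)^{p'})$ rounds, each with gap at most $41d^{3/2}\gamma_j$. There are $\tilde O(d^6)$ evaluations, and $\gamma_j^{1-p'}\le\gamma_J^{1-p'}$. Consequently,
$$\mathcal R_n^\rho=\tilde O\Big(d^{3/2}\big(d^{6+5p'/2}\gamma^{1-p'}+n\gamma\big)\Big)=\tilde O\big(d^{4+6/p'}n^{1/p}\big).$$
Since $4+6/p'=10-6/p$, this proves the theorem. $\square$

To see that the power of $n$ is optimal, take the mean on $\mathcal A=[-1,1]$ with $X_0=0$. Consider the two instances in which $X=n^{1/p}$, respectively $X=-n^{1/p}$, with probability $1/(2n)$, and $X=0$ otherwise. With probability at least $1/2$, all draws are zero. The two gaps of any action sum to $n^{1/p-1}$. One of the instances therefore has regret at least $n^{1/p}/4$.

### D.2 Proof of Theorem 6.4

We first construct a net of radius $\eta=\varepsilon/3$. Starting from a law with $p$-th moment at most one, apply three operations.

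1. Clip at $\pm R$, where $R=(4/\eta)^{1/(p-1)}$. This costs at most $\eta/4$ in $W_1$.
2. Round toward zero onto the grid $\{\pm((1+\eta/4)^j-1):j\ge0\}$. This costs at most $\frac\eta4\mathbb E(1+|Y|)\le\eta/2$.
3. Round the distribution function down to multiples of $1/\lceil8R/\eta\rceil$. This costs at most $\eta/4$.

The grid has $O_p(\eta^{-1}\log(1/\eta))$ points in $[-R,R]$. Hence $\log|\mathcal G|\le C_p\varepsilon^{-1}\log^2(2/\varepsilon)$.

By Lemma 5.1, each function $w\mapsto\rho_G(F_w)$ meets the hypotheses of Lemma 4.2. Choose the smallest $J$ with $41d^{3/2}\gamma_J\le\varepsilon/3$, so that $J=O(\log(2d/\varepsilon))$. Every requested precision is at least $\varepsilon/(CJd^4)$.

Divide the failure probability among all searches and evaluations. The total number of rounds is $|\mathcal G|\,d^6(d^4/\varepsilon)^{p'}\log^2(1/\delta)$, times powers of $\log(2d/\varepsilon)$ and $\log(2|\mathcal G|)$. This is within the stated bound.

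On the success event, fix $w$ and choose $G\in\mathcal G$ with $W_1(F_w,G)\le\varepsilon/3$. Then $\rho_G(F_w)\le\varepsilon/3$, so $\rho_G(F_{w_G})\le2\varepsilon/3$. For every risk-averse 1-Lipschitz $\rho$, Lemma 5.1 gives
$$\rho(F_{w_G})\le\rho(G)+2\varepsilon/3\le\rho(F_w)+\varepsilon .$$
This proves (1). Selecting from $\mathcal L$ with estimates of precision $\varepsilon$ adds at most $2\varepsilon$. $\square$

## E Proof of Proposition 6.5

**The perturbation.** Let $k=\lfloor d/3\rfloor$, and let $P$ be the Legendre polynomial of degree $k+1$, normalized by $\max_{[-1,1]}|P|=1$. The polynomial $z\mapsto\int_z^1(x-z)P(x)\,dx$ has degree $k+3$ and second derivative $P$. Markov's inequality [24] states that $\|Q'\|_\infty\le(\deg Q)^2\|Q\|_\infty$ on $[-1,1]$. Applying it twice shows that this polynomial has absolute value at least $(k+3)^{-4}$ at some $z_0\in[-1,1]$.

For one choice of sign, the function $\zeta=\pm\varphi(1)P\,\mathbf 1_{[-1,1]}/(2\varphi)$ therefore meets the conditions of Appendix C.1 and satisfies
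$$\mathbb E[(N-z_0)_+\zeta(N)]\le-\Delta,\qquad\Delta:=\frac{\varphi(1)}{2(k+3)^4}.$$

**The instances and the measure.** Take $\theta=1/2$ and $\beta=1$. On the remaining component, choose a label $(i,\pm)$ uniformly among the $2d$ possibilities and set
$$L_w=z_{i,\pm}+\xi(1\pm w_i).$$
Here $\xi$ is a random sign, and the $z_{i,\pm}$ are the $2d$ points $5d,5d+5,\dots,15d-5$. Put $\Pi_F(z)=\int(y-z)_+\,dF(y)$ and define
$$\rho(F)=\inf_{\|u\|=1}\ \sup_{z\in\mathbb R}\big(\Pi_F(z)-\Pi_{F_u^u}(z)\big).$$
This measure is nondecreasing, risk averse and 1-Lipschitz. It satisfies $\rho(F_v^v)\le0$.

**The gap.** Fix $w\in\mathcal A$ and a unit vector $u$, and put $r=\|w-u\|$. We bound $\Pi_{F_w^0}-\Pi_{F_u^u}$ from below at two points.

At $z=z_{i,\pm}$, the label $(i,\pm)$ contributes $\pm(w_i-u_i)/(8d)$. Every other label lies on one side of $z$ and has a mean independent of the action, so it contributes zero. The Gaussian component contributes at least $-r\varphi(5d)/2$, because $\frac{d}{dt}\mathbb E(tN-z)_+=\varphi(z/t)$. The best choice of label gives at least $r/(16d^{3/2})$.

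At $z=z_0$, all labels contribute zero, and the Gaussian component contributes at least $(\Delta-r)/2$.

Considering $r\ge\Delta/2$ and $r<\Delta/2$ separately gives $\rho(F_w^0)\ge\Delta/(32d^{3/2})$. By Lemma C.1, a blind action under $\mathbb P_v$ has gap at least
$$\Delta/(32d^{3/2})-2^{-k}\ge c\,d^{-11/2}$$
for large $d$.

All losses have $L^2$ norm at most $17d$. Divide them by $17d$ and put $\rho_d(Y)=\rho(17dY)/(17d)$. Lemma C.1 completes the proof, since $(d/k)^k\ge3^k$. $\square$

## F Proof of Corollary 6.7

Distortion measures with concave $g$ and shortfall measures with convex $u$ are convex [25], so Theorem 6.3 applies. For a certainty equivalent with convex $u$, apply that theorem to $\mathbb Eu(Y)$ and use that $u^{-1}$ is increasing and Lipschitz.

Suppose that $g$ is not concave. Choose $\alpha<\beta$ in $[0,1]$ with $2g(\frac{\alpha+\beta}2)<g(\alpha)+g(\beta)$. Let $F$ put masses $1-\beta$, $\beta-\alpha$ and $\alpha$ at $0$, $1$ and $2$. Let $G$ split the middle atom equally between $0$ and $2$. Then $F\le_{\rm cx}G$, while
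$$\rho(G)=2g\big(\tfrac{\alpha+\beta}2\big)<g(\alpha)+g(\beta)=\rho(F).$$

Suppose that $u$ is not convex. Choose $x,y$ with midpoint $m$ such that $u(x)+u(y)<2u(m)$. Splitting a point mass at $m$ equally between $x$ and $y$ lowers the certainty equivalent. For the shortfall measure, choose $z$ with $u(m)+u(z)=2\eta$. The uniform mixture of point masses at $m$ and $z$ has risk zero, and the same split makes its risk negative.

In each case $\rho$ is not risk averse, so Theorem 6.1 applies. Its last assertion, at $n=\lfloor e^{d/4}\rfloor$, excludes every bound of the form $\mathrm{poly}(d)\,n^{1-c}$. $\square$
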